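\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\pluseq}{\mathrel{+}=}

\title{Communication Lower Bounds and Read-Write Tradeoffs
for Classical Sequential SYMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data movement needed to multiply a symmetric $n_1\times n_1$
matrix by an $n_1\times n_2$ matrix (SYMM) with a classical sequential
algorithm and a fast memory of $M$ words. In units of $n_1^2n_2/\sqrt M$,
with $M$ large and $n_1,n_2\gg\sqrt M$, the best known lower bound on reads
plus writes has leading constant $\sqrt2$ and assumes atomic loop iterations.
We raise the constant to $11\sqrt2/8>1.944$ without that assumption, and to
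$2$ with it. A standard non-atomic algorithm attains $2$. When a write costs
$\omega$ times as much as a read, we show that the optimal constant is
$(2+\omega)/\sqrt2$ for $\omega\le1/4$ and $2$ for $\omega\ge4-2\sqrt2$.
Consequently, no classical algorithm minimizes reads and writes simultaneously
in this regime, which answers a question of Al~Daas et al. The exact constant
for the intermediate values of $\omega$, including $\omega=1$, remains open.
Our proofs combine small optimization problems with counting arguments that
link different segments of an execution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An off-diagonal element of a symmetric matrix stands for two entries, so an
algorithm that has loaded it can use it twice as often. This can reduce the
number of reads in the SYMM computation $\CC\pluseq\A\B$, where $\A$ is
symmetric of order $n_1$ and $\B,\CC$ are $n_1\times n_2$. The two uses update
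different rows of $\CC$, however, so the saving may be paid for in writes. Our
aim is to determine how much of it survives when both directions of traffic
are counted.

Let $M$ be the size of the fast memory, let $R$ and $W$ be the numbers of
words read and written, and let
\[
N=n_1(n_1-1)n_2
\]
be the number of products involving off-diagonal elements of $\A$. Al~Daas,
Ballard, Grigori, Kumar, Rouse and V\'erit\'e~\cite{ABGKRV25} prove that
\begin{equation}
\label{eq:old}
R\ge\sqrt2\,N/\sqrt M-2M
\end{equation}
for atomic algorithms, which perform the updates
$\CC_{ik}\pluseq\A_{ij}\B_{jk}$ and $\CC_{jk}\pluseq\A_{ij}\B_{ik}$ together.
Their triangle block algorithm attains the leading term of \eqref{eq:old}, but
it also writes about $N/\sqrt{2M}$ words. Its total traffic has constant
$3/\sqrt2\approx2.121$, against the lower bound $\sqrt2\approx1.414$. They ask
whether one algorithm can minimize the traffic in both
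directions~\cite[Section VII-D]{ABGKRV25}. An algorithm that ignores symmetry
and keeps a square block of $\CC$ in fast memory has total constant
$2$~\cite{SLLvdG}.

We bound the cost $R+\omega W$ for every $\omega\ge0$. Our results concern
classical algorithms, which form each scalar product explicitly but may do so
in any order, starting from an empty fast memory. Define
\begin{equation}
\label{eq:kappa}
\omega_1=4-2\sqrt2\approx1.172,\qquad
\kappa(\omega)=
\begin{cases}
\sqrt2\left(1+\dfrac\omega2-\dfrac{\omega^2}8\right)
 &\text{if }0\le\omega\le\omega_1,\\[6pt]
2&\text{if }\omega\ge\omega_1.
\end{cases}
\end{equation}
The function $\kappa$ is continuous and nondecreasing. Our main result,
Theorem~\ref{thm:main} in Section~\ref{sec:general}, is that every classical
algorithm, atomic or not, satisfies
\[
R+\omega W\ge\kappa(\omega)\,N/\sqrt M .
\]
At $\omega=0$ this gives \eqref{eq:old} without atomicity. At $\omega=1$ it
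gives the constant $11\sqrt2/8>1.944$ for total traffic.

In Section~\ref{sec:pairs} we use a second argument to obtain the leading
constant $(2+\omega)/\sqrt2$ for $\omega\le1/4$, and the leading constant $2$
for the total traffic of atomic algorithms. Section~\ref{sec:algorithms}
compares these bounds with the two algorithms above in the regime
\begin{equation}
\label{eq:regime}
M\to\infty,\qquad n_1/\sqrt M\to\infty,\qquad n_2/\sqrt M\to\infty .
\end{equation}
There, the triangle block algorithm is optimal for $\omega\le1/4$, and the
square block algorithm is optimal for $\omega\ge\omega_1$. Every read-optimal
algorithm must write as much as the triangle block algorithm does, to leading
order. It therefore minimizes neither the writes nor the total traffic.

Table~\ref{tab:results} collects the constants. We do not determine the
optimum for $1/4<\omega<\omega_1$. The upper bound exceeds our lower bound by
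less than $3\%$ at $\omega=1$ and by less than $6.5\%$ throughout that interval.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Cost & Lower bound from \cite{ABGKRV25} & Lower bound & Upper bound\\
 & (atomic only) & in this paper & \\ \hline
$R+\omega W$, $0\le\omega\le1/4$ & $\sqrt2$ & $(2+\omega)/\sqrt2$
 & $(2+\omega)/\sqrt2$ \cite{ABGKRV25}\\ \hline
$R+W$ & $\sqrt2$ & $11\sqrt2/8$ & $2$ \cite{SLLvdG}\\ \hline
$R+W$, atomic algorithms & $\sqrt2$ & $2$ & $3/\sqrt2$ \cite{ABGKRV25}\\ \hline
$R+\omega W$, $\omega\ge4-2\sqrt2$ & $\sqrt2$ & $2$ & $2$ \cite{SLLvdG}\\ \hline
\end{tabular}
\caption{Coefficients of $N/\sqrt M$ for classical sequential SYMM in the
regime \eqref{eq:regime}.}
\label{tab:results}
\end{table}

\section{Related Work}
\label{sec:related}

Hong and Kung~\cite{HK81} introduced the method of cutting an execution into
segments and bounding the work in each. Irony et al.~\cite{ITT04} bounded that
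work with the Loomis-Whitney inequality~\cite{LW49}, and Ballard et
al.~\cite{BDHS11} extended the approach to much of numerical linear algebra.
Smith et al.~\cite{SLLvdG} found the sharp constant $2$ for general matrix
multiplication by optimizing the segment length. For that computation a single
algorithm minimizes both reads and writes. We adopt their instruction set.

Beaumont et al.~\cite{BELV22} introduced triangle blocks and obtained sharp
sequential constants for the symmetric rank-$k$ update (SYRK) and Cholesky
factorization. Al~Daas et al.~\cite{ABGKR23} proved a symmetric Loomis-Whitney
inequality and applied it to parallel SYRK, and Agullo et al.~\cite{ABC23}
used triangle block distributions for parallel SYMM. The work closest to ours
is~\cite{ABGKRV25}, which treats SYRK, SYR2K and SYMM together. Its sequential
algorithms write the output only once for the first two kernels, so the
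question about writes is specific to SYMM. A later paper~\cite{STTSV25}
extends the parallel results to a symmetric tensor computation. Solomonik et
al.~\cite{SDH21} give asymptotic bounds for bilinear algorithms that use
symmetry to save multiplications. Such algorithms are outside our model.

Carson et al.~\cite{CDG16} study when writes can be made asymptotically fewer
than reads, and the cost $R+\omega W$ is the one used by Blelloch et
al.~\cite{BFGGS16} for memories with expensive writes. Dinh et
al.~\cite{DGKDZ26} recently used entropy inequalities to treat all segments of
a sparse matrix multiplication at once, without seeking sharp constants. We
know of no earlier improvement of the constant $\sqrt2$ for the total traffic
of sequential SYMM.

We retain the segment method, and Section~\ref{sec:pairs} starts from the
standard Cauchy-Schwarz proof of the Loomis-Whitney inequality. The gain comes
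from the fact that segments sharing data cannot perform the same product on it.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Computation Model}

The machine has an unbounded slow memory and a fast memory of $M\ge3$ words.
The fast memory is initially empty, and the result must end in slow memory. We
regard $\A_{ij}$ and $\A_{ji}$ as one element. A \emph{classical algorithm} is
a sequence of instructions of the following kinds:
\begin{itemize}
\item read a word into a free location of fast memory, write a word to slow
memory, or delete a word from fast memory;
\item multiply $\A_{ij}$ and $\B_{jk}$, both in fast memory, and either put
the product in a free location there or add it to a partial sum of $\CC_{ik}$
held there;
\item add two partial sums of the same $\CC_{ik}$ in fast memory.
\end{itemize}
The initial value of $\CC_{ik}$ and each single product count as partial sums.
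Every product is formed once and contributes once to the result. We denote the
product $\A_{ij}\B_{jk}$ for $\CC_{ik}$ by $(i,j,k)$.

Following~\cite{ABGKRV25}, an algorithm is \emph{atomic} if, for $i\ne j$, it
performs $(i,j,k)$ and $(j,i,k)$ as one indivisible iteration. Among our lower
bounds, only Theorem~\ref{thm:atomic} assumes this.

\subsection{Residencies and Segments}

A \emph{residency} of an element of $\A$ or $\B$ is a maximal time interval
during which fast memory holds a copy of it. A residency of $\CC_{ik}$ is a
maximal interval during which fast memory holds some partial sum of it,
provided that a product for $\CC_{ik}$ is formed in that interval. An element
is \emph{resident} during its residencies. Let $N_A,N_B,N_C$ be the total
numbers of residencies for the three matrices.

\begin{lemma}
\label{lem:cost}
Every classical algorithm has $R\ge N_A+N_B+N_C$ and $W\ge N_C$.
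\end{lemma}
\begin{IEEEproof}
Each residency for $\A$ or $\B$ begins with a read. Suppose that $\CC_{ik}$
has $t$ residencies. Choose a product formed in each, and follow the words
through which it reaches the final value. This chain must pass through a write
before the residency ends, so we obtain $t$ distinct writes. The $t$ written
words and the initial value of $\CC_{ik}$ all contribute to the final value.
At most one of these $t+1$ words is the final value itself, and each of the
others must be read.
\end{IEEEproof}

A \emph{segmentation} cuts the instruction sequence into consecutive segments
$s=1,\dots,S$. An element is \emph{present} in a segment if it is resident at
the start of the segment or becomes resident during it. For $\A,\B,\CC$
respectively, let
\begin{itemize}
\item $a_s,b_s,c_s$ count the elements present in segment $s$;
\item $x_s,y_s,z_s$ count the elements resident at its start;
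\item $\alpha_s,\beta_s,\gamma_s$ count the residencies that begin in it.
\end{itemize}
Then $x_1=y_1=z_1=0$, and
\begin{equation}
\label{eq:basic}
x_s+y_s+z_s\le M,\qquad a_s\le x_s+\alpha_s,\qquad
b_s\le y_s+\beta_s,\qquad c_s\le z_s+\gamma_s .
\end{equation}
An element resident at the start of segment $s$ is also present in segment
$s-1$, and each instruction begins at most one residency. From now on we count
only the $N$ products with $i\ne j$.

\section{Lower Bound Results for General Write Costs}
\label{sec:general}

We choose segments in which at most $M$ elements of $\A$ are present, and then
study each column of $\B$ and $\CC$ separately. A column benefits from
symmetry only through rows for which both its $\B$ and $\CC$ elements are
present. If such a row is used for the first or last time in a residency of
$\CC$, we charge the benefit to a write. If rows are used repeatedly, some of
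the products that they appear to make available must go unperformed.

\subsection{Key Optimization Problem}

Fix $0\le\omega\le\omega_1$ and write $\kappa=\kappa(\omega)$, so that
$\sqrt2\le\kappa\le2$. Define the nondecreasing function
\begin{equation}
\label{eq:g}
g(\mu)=\min_{0\le p\le\mu}\left(\frac{p^2}{\sqrt2}+\omega(\mu-p)\right)
=\begin{cases}
\mu^2/\sqrt2&\text{if }0\le\mu\le\omega/\sqrt2,\\
\omega\mu-\omega^2/(2\sqrt2)&\text{if }\mu\ge\omega/\sqrt2.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:opt1}
Let $u,v,\mu,e,f\ge0$ and $E=e+f$ satisfy
\[
\mu\le u,\qquad e\le\mu v,\qquad f\le(u-\mu)v,\qquad
2(E-1)\le\min\{e,\mu^2\}.
\]
If $\kappa E>u+v$, then
\[
\kappa E+\frac{\mu v-e}{\sqrt2}\le u+v+g(\mu).
\]
\end{lemma}
\begin{IEEEproof}
Since $E\le uv$, we have $2E\ge\kappa E>u+v\ge2\sqrt E$. Hence $E>1$ and
$v>0$. Also $2(E-1)\le e\le E$ gives $E\le2$. Put $m=\sqrt{2(E-1)}$, so that
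$m\le\min\{\mu,\sqrt2\}$.

Decreasing $u$ to $\mu+f/v$ preserves the hypotheses and strengthens the
conclusion. We therefore assume $u=\mu+f/v$, which gives $\mu v-e=uv-E$. Set
\[
L=u+v-\frac{uv-E}{\sqrt2}
=2\sqrt E+\frac{(\sqrt2-\sqrt E)^2-(u-\sqrt2)(v-\sqrt2)}{\sqrt2}.
\]
It suffices to prove the two inequalities
\begin{equation}
\label{eq:two}
L+g(\mu)\ \ge\ 2\sqrt E+g(m)\ \ge\ \kappa E .
\end{equation}
For the first we distinguish three cases.

\emph{Case 1: $(u-\sqrt2)(v-\sqrt2)\le0$.} Then $L\ge2\sqrt E$, and
$g(\mu)\ge g(m)$.

\emph{Case 2: $u,v<\sqrt2$.} As $\sqrt E\le(u+v)/2<\sqrt2$, we have
\[
(\sqrt2-u)(\sqrt2-v)\le\Bigl(\sqrt2-\frac{u+v}2\Bigr)^2\le(\sqrt2-\sqrt E)^2 .
\]
Again $L\ge2\sqrt E$, and we conclude as in Case 1.

\emph{Case 3: $u,v>\sqrt2$.} Now $E>\sqrt2$, so $m>0.9>\omega/\sqrt2$ and
$g(\mu)=g(m)+\omega(\mu-m)$. From $f=E-e\le2-E$ and $E/\sqrt2\ge m$ we get
\[
u-\sqrt2\le\mu+\frac{2-E}{\sqrt2}-\sqrt2=\mu-\frac E{\sqrt2}\le\mu-m .
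\]
Moreover $v-\sqrt2<\kappa E-2\sqrt2\le2\kappa-2\sqrt2\le\sqrt2\,\omega$.
Thus $L\ge2\sqrt E-\omega(\mu-m)$, as required.

For the second inequality in \eqref{eq:two}, regard $E=1+m^2/2$ as a function
of $m\in[0,\sqrt2]$ and let $H(m)=\kappa E-2\sqrt E-g(m)$. If
$m\le\omega/\sqrt2$, then
\[
\kappa E-2\sqrt E\le2\sqrt E(\sqrt E-1)
=\frac{m^2\sqrt E}{\sqrt E+1}\le(2-\sqrt2)m^2\le g(m),
\]
so $H(m)\le0$. On $[\omega/\sqrt2,\sqrt2]$ the function $H$ is convex, because
$H''(m)=\kappa-E^{-3/2}>0$. It is nonpositive at the left endpoint, and by
\eqref{eq:kappa},
\[
H(\sqrt2)=2\kappa-2\sqrt2-\sqrt2\,\omega+\frac{\omega^2}{2\sqrt2}=0 .
\]
Hence $H\le0$ on this interval too.
\end{IEEEproof}

In the application, $u$ and $v$ measure the rows of one column of $\B$ and of
$\CC$ that are present in a segment, and $\mu$ measures the rows common to
both. The quantity $E$ measures the products performed in that column, and $e$
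those whose $\B$ operand lies in a common row. Thus $\mu v-e$ measures unused
pairs of operands. The last constraint expresses the limited supply of
elements of $\A$.

\subsection{Unused Pairs}

The next lemma shows that repeated use of common rows forces unused pairs
somewhere in the execution.

\begin{lemma}
\label{lem:unused}
For $s=1,\dots,T$, let $K_s\subseteq I_s$ be finite sets and let $E_s$ be a
set of ordered pairs $(i,j)$ with $i\ne j$. Suppose that the sets $E_s$ are
pairwise disjoint. Put $I_0=\emptyset$ and
\[
\nu=\sum_s|I_s\setminus I_{s-1}|,\qquad D_s=|(I_s\times K_s)\setminus E_s| .
\]
Then there are numbers $0\le p_s,p'_s\le|K_s|$ such that
\[
\sum_s(|K_s|-p_s)\le\nu,\qquad\sum_s(|K_s|-p'_s)\le\nu,\qquad
\sum_sD_s\ge\frac12\sum_s\bigl(p_s^2+(p'_s)^2\bigr).
\]
\end{lemma}
\begin{IEEEproof}
A \emph{run} of $i$ is a maximal interval of indices $s$ with $i\in I_s$.
There are $\nu$ runs in total. Let $P_s$ consist of those $i\in K_s$ that also
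belong to $K_r$ for some $r<s$ in the same run of $i$. Define $P'_s$ in the
same way with $r>s$, and set $p_s=|P_s|$ and $p'_s=|P'_s|$. A run contributes
at most one to each of the first two sums, which proves their bounds.

Fix an unordered pair $\{i,j\}$ with $i\ne j$. Give it one mark for each $s$
with $\{i,j\}\subseteq P_s$, and one for each $s$ with
$\{i,j\}\subseteq P'_s$. An \emph{occurrence} is a membership of $(i,j)$ or
$(j,i)$ in one of the sets $I_s\times K_s$. It is \emph{unused} if that
ordered pair is not in the corresponding $E_s$. We claim that there are at
least as many unused occurrences as marks.

Let $s_1<\dots<s_n$ be the indices with $\{i,j\}\subseteq K_s$. If $n=0$,
there are no marks. Otherwise let $\lambda$ and $\lambda'$ be the indicators
of $\{i,j\}\subseteq P_{s_1}$ and $\{i,j\}\subseteq P'_{s_n}$. There are at
most $2(n-1)+\lambda+\lambda'$ marks.

The indices $s_1,\dots,s_n$ supply $2n$ occurrences. If $\lambda=1$, then
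$i\in K_r$ and $j\in K_{r'}$ for some $r,r'<s_1$ in their respective runs
through $s_1$. We may assume $r\le r'$. The run of $i$ then contains $r'$, so
$(i,j)\in I_{r'}\times K_{r'}$ is an occurrence before $s_1$. Likewise,
$\lambda'=1$ supplies an occurrence after $s_n$. Since the $E_s$ are disjoint,
at most two occurrences are used. At least $2n+\lambda+\lambda'-2$ are
therefore unused, which proves the claim.

The $|K_s|$ diagonal pairs in $I_s\times K_s$ also lie outside $E_s$. Summing
the claim over all $\{i,j\}$ and adding these pairs gives
\[
\sum_sD_s\ge\sum_s\left[\binom{p_s}2+\binom{p'_s}2+|K_s|\right]
\ge\frac12\sum_s\bigl(p_s^2+(p'_s)^2\bigr).
\]
\end{IEEEproof}

\subsection{Sequential Lower Bounds}

We first choose the segments so that the reads of $\A$ pay for all elements of
$\B$ and $\CC$ that are carried across segment boundaries.

\begin{lemma}
\label{lem:segments}
Every classical algorithm has a segmentation with $a_s\le M$ for all $s$ and
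\[
\sum_s(b_s+c_s)\le N_A+N_B+N_C .
\]
\end{lemma}
\begin{IEEEproof}
Begin a new segment just before any read that would make $x_s+\alpha_s$ exceed
$M$. That read needs a free location, so it fits in the new segment. By
\eqref{eq:basic}, $a_s\le M$. For $s<S$ we have $x_s+\alpha_s=M$, and hence
$y_s+z_s\le\alpha_s$ for $1<s<S$. Also $y_1+z_1=0$, and if $S>1$ then
$y_S+z_S\le M=\alpha_1$. Therefore $\sum_s(y_s+z_s)\le N_A$, and
\eqref{eq:basic} gives the result.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For every $\omega\ge0$, every classical SYMM algorithm with an initially empty
fast memory of size $M$ satisfies
\[
R+\omega W\ge\kappa(\omega)\,\frac{n_1(n_1-1)n_2}{\sqrt M},
\]
where $\kappa$ is given by \eqref{eq:kappa}.
\end{theorem}
\begin{IEEEproof}
The left side is nondecreasing in $\omega$, so we may assume
$\omega\le\omega_1$. Take the segmentation of Lemma~\ref{lem:segments} and fix
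a column $k$. Let $I_s$ be the set of rows $i$ with $\CC_{ik}$ present in
segment $s$, let $J_s$ be the set of rows $j$ with $\B_{jk}$ present, and let
$K_s=I_s\cap J_s$. Let $E_s\subseteq I_s\times J_s$ consist of the pairs
$(i,j)$, $i\ne j$, for which $(i,j,k)$ is performed in segment $s$. The sets
$E_s$ are pairwise disjoint.

Let $F_s$ be the set of pairs in $E_s$ whose reverse is also in $E_s$. Then
$F_s\subseteq K_s\times K_s$. The products in $E_s$ use $|E_s|-|F_s|/2$
distinct elements of $\A$, so $2(|E_s|-M)\le|F_s|$. Consequently the numbers
\[
u=\frac{|J_s|}{\sqrt M},\quad v=\frac{|I_s|}{\sqrt M},\quad
\mu=\frac{|K_s|}{\sqrt M},\quad e=\frac{|E_s\cap(I_s\times K_s)|}M,\quad
f=\frac{|E_s|}M-e
\]
satisfy the four constraints of Lemma~\ref{lem:opt1}.

Call $s$ \emph{heavy} if $\kappa|E_s|/\sqrt M>|I_s|+|J_s|$. Apply
Lemma~\ref{lem:unused} to the subsequence of heavy segments, obtaining
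$\nu,D_s,p_s,p'_s$. For heavy $s$, apply Lemma~\ref{lem:opt1}, noting that
$\mu v-e=D_s/M$. Bound $g(\mu)$ by averaging the two choices $p=p_s/\sqrt M$
and $p=p'_s/\sqrt M$ in \eqref{eq:g}. After multiplication by $\sqrt M$, this
yields
\[
\frac{\kappa|E_s|}{\sqrt M}\le|I_s|+|J_s|
+\omega\Bigl(|K_s|-\frac{p_s+p'_s}2\Bigr)
+\frac1{\sqrt{2M}}\Bigl(\frac{p_s^2+(p'_s)^2}2-D_s\Bigr).
\]
Summed over heavy segments, the term with $\omega$ is at most $\omega\nu$ and
the last term is at most zero. Adding the segments that are not heavy, we get
\begin{equation}
\label{eq:column}
\frac\kappa{\sqrt M}\sum_s|E_s|\le\sum_s(|I_s|+|J_s|)+\omega\nu .
\end{equation}

If $r<s$ are consecutive heavy segments and $i\in I_s\setminus I_r$, then a
residency of $\CC_{ik}$ begins in one of the segments $r+1,\dots,s$. The same
holds with $r=0$ for the first heavy segment. Thus $\nu$ is at most the number
of residencies in column $k$ of $\CC$. Summing \eqref{eq:column} over $k$ and
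using Lemmas~\ref{lem:segments} and~\ref{lem:cost} gives
\[
\frac{\kappa N}{\sqrt M}\le\sum_s(b_s+c_s)+\omega N_C
\le N_A+N_B+N_C+\omega N_C\le R+\omega W .
\]
\end{IEEEproof}

Taking $\omega=0$ and $\omega=1$ gives the unweighted bounds.

\begin{corollary}
Every classical SYMM algorithm reads at least $\sqrt2\,N/\sqrt M$ words, and
its reads and writes together number at least
$\frac{11\sqrt2}{8}\,N/\sqrt M$.
\end{corollary}

\section{Lower Bound Results for Cheap Writes and for Atomic Algorithms}
\label{sec:pairs}

Our second argument counts pairs of products that share an operand. We charge
each such pair to a pair of matrix elements, and bound the charges over the
whole execution.

\subsection{Key Optimization Problem}

\begin{lemma}
\label{lem:opt2}
If $a,u,v\ge0$ and $a+\frac89u+\frac{10}9v\le3$, then
\[
\Phi(a,u,v):=\frac35a+\frac{(u+v)(17u+37v)}{180}
+\frac7{30}(u+av)+\frac16(v+au)\le2 .
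\]
\end{lemma}
\begin{IEEEproof}
The function $\Phi$ increases with $a$, so we may take
$a=3-\frac89u-\frac{10}9v$. Substitution gives
\[
\Phi=2-\frac{29(u-1)^2+50(u-1)(v-1)+29(v-1)^2}{540}.
\]
The quadratic form in the numerator is nonnegative because $50<2\cdot29$.
\end{IEEEproof}

Here $a,u,v$ stand for rescaled numbers of elements of $\A,\B,\CC$ in a
segment. The constraint fixes the length of the segment, and $\Phi$ is a
weighted average of three bounds on its work.

\subsection{Pairs of Products}

Given a segmentation, let $V_s$ be the number of products in segment $s$.
Count the ordered pairs of these products, allowing the two to coincide, as
follows:
\[
\begin{array}{ll}
Q^1_s:\ \text{pairs }\bigl((i,j,k),(i,j,k')\bigr),\qquad&
Q^2_s:\ \text{pairs }\bigl((i,j,k),(j,i,k')\bigr),\\[3pt]
Q^3_s:\ \text{pairs }\bigl((i,j,k),(i',j,k)\bigr),&
Q^4_s:\ \text{pairs }\bigl((i,j,k),(i,j',k)\bigr).
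\end{array}
\]

\begin{lemma}
\label{lem:pairs}
For every segmentation,
\begin{equation}
\label{eq:cs}
V_s^2\le a_s(Q^1_s+Q^2_s),\qquad V_s^2\le b_sQ^3_s,\qquad V_s^2\le c_sQ^4_s,
\end{equation}
and
\begin{gather*}
\sum_sQ^1_s\le\sum_s(b_sc_s-y_sz_s),\\
\sum_sQ^2_s\le\sum_s(b_s^2-y_s^2),\qquad
\sum_sQ^2_s\le\sum_s(c_s^2-z_s^2),\\
\sum_sQ^3_s\le2\sum_s(a_sc_s-x_sz_s),\qquad
\sum_sQ^4_s\le2\sum_s(a_sb_s-x_sy_s).
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Group the products of segment $s$ by their element of $\A$, of $\B$, or of
$\CC$. The sums of the squared group sizes are $Q^1_s+Q^2_s$, $Q^3_s$ and
$Q^4_s$, respectively. The Cauchy-Schwarz inequality gives \eqref{eq:cs}.

Map a pair of the first kind to $(\B_{jk},\CC_{ik'})$. This map is injective
over the whole execution, since its value determines all four indices and no
product is repeated. Its value is a pair of elements present in a common
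segment. Segment $s$ has $b_sc_s$ such pairs of elements, and at least
$y_sz_s$ of them already appear in segment $s-1$. This proves the bound on
$\sum_sQ^1_s$.

The other bounds follow in the same way. For the second kind, use either of
the injective maps to $(\B_{jk},\B_{ik'})$ and $(\CC_{ik},\CC_{jk'})$. For the
third and fourth kinds, use the maps to $(\A_{ij},\CC_{i'k})$ and
$(\A_{ij},\B_{j'k})$. These two maps are at most two-to-one, because the
element $\A_{ij}$ determines $i$ and $j$ up to order.
\end{IEEEproof}

\subsection{Sequential Lower Bounds}

In the next two proofs we measure the per-segment counts of elements,
positions and residencies in units of $M$. We measure $V_s$ in units of
$M^{3/2}$ and the $Q_s$ in units of $M^2$. Lemma~\ref{lem:pairs} is unchanged
by this scaling, and the memory constraint becomes $x_s+y_s+z_s\le1$.

\begin{theorem}
\label{thm:cheap}
For $0\le\omega\le1/4$, every classical SYMM algorithm satisfies
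\[
R+\omega W\ge\Bigl(1+\frac2M\Bigr)^{-1}
\Bigl(\frac{2+\omega}{\sqrt2}\,\frac N{\sqrt M}-2M\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
Both sides are affine in $\omega$, and Theorem~\ref{thm:main} covers
$\omega=0$. We therefore take $\omega=1/4$. Put $h=9/8$, so that
$(2+\omega)/\sqrt2=\sqrt2\,h$. Make each segment in turn as long as possible
subject to $a_s+b_s+\frac54c_s\le3$.

By \eqref{eq:cs} and the arithmetic-geometric mean inequality,
$\sqrt2\,hV_s$ is at most each of
\[
a_s+\frac{h^2}2(Q^1_s+Q^2_s),\qquad hb_s+\frac h2Q^3_s,\qquad
hc_s+\frac h2Q^4_s .
\]
Average these with weights $3/5$, $7/30$ and $1/6$, and sum over $s$. Apply
Lemma~\ref{lem:pairs}, giving its two bounds on $\sum_sQ^2_s$ the weights
$17/54$ and $37/54$. We obtain
\begin{equation}
\label{eq:phipsi}
\sqrt2\,h\sum_sV_s\le\sum_s\bigl(\Phi(a_s,hb_s,hc_s)-\Psi_s\bigr)
\le\sum_s(2-\Psi_s),
\end{equation}
where the second step is Lemma~\ref{lem:opt2} and
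\[
\Psi_s=\frac{h^2(y_s+z_s)(17y_s+37z_s)}{180}
+\frac{7h}{30}x_sz_s+\frac h6x_sy_s .
\]
Let $t_s=x_s+y_s+z_s\le1$. Both $37h^2/180$ and $7h/30$ exceed $1/4$, so
$\Psi_s\ge z_st_s/4$. Hence
\[
t_s+\frac{z_s}4-\Psi_s\le t_s+\frac{z_s(1-t_s)}4\le1 .
\]

Put $q_s=\alpha_s+\beta_s+\frac54\gamma_s$. For $s<S$, the maximality of the
segment and \eqref{eq:basic} give
\[
q_s\ge3-\frac5{4M}-t_s-\frac{z_s}4 .
\]
This implies both $q_s\ge1$ and $2-\Psi_s\le q_s+5/(4M)$, and so
$2-\Psi_s\le(1+2/M)q_s$. The last segment contributes at most $2$ to
\eqref{eq:phipsi}. Returning to unscaled quantities,
\[
\sqrt2\,h\,\frac N{\sqrt M}
\le\Bigl(1+\frac2M\Bigr)\Bigl(N_A+N_B+\frac54N_C\Bigr)+2M .
\]
Lemma~\ref{lem:cost} completes the proof.
\end{IEEEproof}

For the class of algorithms considered in~\cite{ABGKRV25}, pair counting
raises the constant for total traffic to $2$.

\begin{theorem}
\label{thm:atomic}
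Every atomic classical SYMM algorithm satisfies
\[
R+W\ge\Bigl(1+\frac{16}{M^2}\Bigr)^{-1}\Bigl(\frac{2N}{\sqrt M}-2M\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
Say that the iteration performing $(i,j,k)$ and $(j,i,k)$ \emph{touches} the
positions $(i,k)$ and $(j,k)$. Let $L_s$ be the set of positions touched in
segment $s$, with $L_0=\emptyset$. End a segment after the first iteration
that makes $|L_s|\ge3M/4$. Put $\ell_s=|L_s|/M$ and
$r_s=|L_s\cap L_{s-1}|/M$. Then $0\le\ell_s-3/4\le2/M$ in every completed
segment. There may also be one final segment with $\ell_s<3/4$.

Atomicity gives $Q^2_s=Q^1_s$. The injection used for $Q^1_s$ in
Lemma~\ref{lem:pairs} takes values whose positions lie in $L_s\times L_s$, so
$\sum_sQ^1_s\le\sum_s(\ell_s^2-r_s^2)$. Also $2V_s\le a_s+2Q^1_s$ by
\eqref{eq:cs}, and $a_s\le\alpha_s+1-y_s-z_s$ by \eqref{eq:basic}. The identity
\[
1+2\ell^2-2r^2=3\ell-r+2(\ell-3/4)^2-2(r-1/4)^2
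\]
now gives
\begin{equation}
\label{eq:atomic}
2\sum_sV_s\le\sum_s(\alpha_s-y_s-z_s+3\ell_s-r_s)+2\sum_s(\ell_s-3/4)^2 .
\end{equation}

We claim that
\begin{equation}
\label{eq:runs}
\sum_s(3\ell_s-r_s)\le\sum_s(\beta_s+y_s)+\sum_s(\gamma_s+z_s)+\sum_s\gamma_s .
\end{equation}
We compare the unscaled contributions of one position. Suppose that it is
touched in $t$ segments, which form $d$ maximal intervals of consecutive
segments. It contributes $2t+d$ to the left side. Suppose that its element of
$\CC$ is present in $t'$ segments, forming $d'$ maximal intervals. Its
contributions to the three sums on the right are at least $t$, $t'$ and $d'$.
Two intervals of touches within one interval of presence are separated by a
segment in which the element is present but not touched. Hence
$d-d'\le t'-t$, which proves \eqref{eq:runs}.

Each completed segment has $\beta_s+\gamma_s\ge2\ell_s-1\ge1/2$, so there are
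at most $2R/M$ of them. Each contributes at most $8/M^2$ to the last term of
\eqref{eq:atomic}, and an incomplete final segment contributes at most $9/8$.
Multiplying \eqref{eq:atomic} by $M$ and using \eqref{eq:runs}, we find
\[
\frac{2N}{\sqrt M}\le N_A+N_B+2N_C+\frac{16R}{M^2}+\frac98M .
\]
The result follows from Lemma~\ref{lem:cost}.
\end{IEEEproof}

\section{Sequential Algorithms}
\label{sec:algorithms}

Both algorithms in this section are known. The analysis of the triangle block
algorithm in~\cite{ABGKRV25} relies on Steiner systems and, for general
dimensions, on $M=o(n_1)$. An approximate covering suffices and applies
throughout the regime \eqref{eq:regime}.

\subsection{Triangle Block Coverings}

The following construction applies the cyclic indexing of Beaumont et
al.~\cite{BELV22} to groups of indices.

\begin{lemma}
\label{lem:cover}
If $r\to\infty$ and $n/r\to\infty$, then all pairs of elements of an $n$-set
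can be covered by at most $(1+o(1))n^2/r^2$ subsets of size at most $r$.
\end{lemma}
\begin{IEEEproof}
Let $t=\lfloor\min\{r,n/r\}^{1/2}\rfloor$ and $d=\lfloor r/t\rfloor$. Then
$t\to\infty$ and $td=(1-o(1))r$. Let $q$ be the least prime with
$q\ge n/(td)$. We have $q\ge t$, and $q=(1+o(1))n/r$ by the prime number
theorem. Partition the $n$-set into possibly empty parts $X_{u,v}$ of size at
most $d$, where $0\le u<t$ and $v\in\mathbb Z/q\mathbb Z$.

The $q^2$ sets $\bigcup_uX_{u,\lambda u+\eta}$, for
$\lambda,\eta\in\mathbb Z/q\mathbb Z$, have size at most $r$. They cover all
pairs whose elements have different first indices $u$. For each fixed $u$,
split $\bigcup_vX_{u,v}$ into $O(q/t)$ pieces of size at most $r/2$, and take
all unions of at most two pieces. This covers the remaining pairs with
$O(q^2/t)=o(q^2)$ further sets.
\end{IEEEproof}

\subsection{Description and Costs of the Algorithms}

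All estimates below are in the regime \eqref{eq:regime}, where $n_1^2$,
$n_1n_2$ and $M$ are $o(N/\sqrt M)$.

\subsubsection{Triangle Blocks}
This is the algorithm of~\cite{ABGKRV25}. Let $r$ be the largest integer with
$r(r+1)/2+2r\le M$, so that $r\sim\sqrt{2M}$. Take the covering of
Lemma~\ref{lem:cover} with $n=n_1$, and assign each element of $\A$ to one set
containing its row and column indices. For each set $T$, load the elements
assigned to it. Then, for each column $k$, read $\B_{ik}$ and $\CC_{ik}$ for
$i\in T$, perform the updates involving the loaded elements of $\A$, and write
these elements of $\CC$ back. The updates can be performed atomically.

The matrix $\A$ is read once. Each set causes at most $2rn_2$ other reads and
$rn_2$ writes. Therefore
\[
R\le\bigl(\sqrt2+o(1)\bigr)\frac N{\sqrt M},\qquad
W\le\Bigl(\frac1{\sqrt2}+o(1)\Bigr)\frac N{\sqrt M}.
\]

\subsubsection{Square Blocks}
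This is the algorithm for general matrices analyzed in~\cite{SLLvdG}. Let
$r=\lfloor\sqrt M\rfloor-1$, and divide $\CC$ into blocks with at most $r$
rows and $r$ columns. Keep each block in fast memory while applying all $n_1$
of its rank-one updates, each of which reads at most $2r$ words. Then
\[
R\le n_1n_2+2rn_1\Bigl\lceil\frac{n_1}r\Bigr\rceil
\Bigl\lceil\frac{n_2}r\Bigr\rceil=\bigl(2+o(1)\bigr)\frac N{\sqrt M},
\qquad W=n_1n_2 .
\]

\subsection{Optimality}

Combining these costs with Theorems~\ref{thm:main} and~\ref{thm:cheap} gives
the following statement.

\begin{corollary}
\label{cor:optimal}
Fix $\omega\ge0$, and let $\mathrm{OPT}_\omega$ be the minimum of $R+\omega W$
over classical SYMM algorithms. In the regime \eqref{eq:regime},
\[
\frac{\mathrm{OPT}_\omega}{N/\sqrt M}\longrightarrow
\begin{cases}
(2+\omega)/\sqrt2&\text{if }0\le\omega\le1/4,\\
2&\text{if }\omega\ge4-2\sqrt2.
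\end{cases}
\]
For the remaining $\omega$, this ratio lies between $\kappa(\omega)$ and
$\min\{2,(2+\omega)/\sqrt2\}+o(1)$.
\end{corollary}

The quotient of the last two constants is less than $1.029$ at $\omega=1$. It
is largest at $\omega=2\sqrt2-2$, where it is less than $1.065$. Finally, we
return to the question of minimizing both directions of traffic.

\begin{corollary}
\label{cor:tradeoff}
In the regime \eqref{eq:regime}, classical SYMM algorithms have the following
properties.
\begin{enumerate}
\item If $R\le(\sqrt2+\varepsilon)N/\sqrt M$, then
$W\ge(1/\sqrt2-4\varepsilon-o(1))N/\sqrt M$.
\item If $W=o(N/\sqrt M)$, then $R\ge(2-o(1))N/\sqrt M$.
\end{enumerate}
In particular, an algorithm that minimizes $R$ to leading order minimizes
neither $W$ nor $R+W$ to leading order.
\end{corollary}
\begin{IEEEproof}
Part 1 follows from Theorem~\ref{thm:cheap} with $\omega=1/4$, and part 2 from
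Theorem~\ref{thm:main} with $\omega=\omega_1$. A read-optimal algorithm has
$R=(\sqrt2+o(1))N/\sqrt M$. By part 1, its constants for $W$ and $R+W$ are at
least $1/\sqrt2$ and $3/\sqrt2$. The square block algorithm has constants $0$
and $2$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For classical sequential SYMM on large matrices, symmetry reduces the number
of reads by a factor of $\sqrt2$, but nearly all of this saving is lost in
writes. Compared with an algorithm that ignores symmetry, the leading term of
the total traffic can fall by less than $3\%$. It cannot fall at all for
atomic algorithms, and neither can the weighted cost when a write costs at
least $4-2\sqrt2$ reads. When a write costs at most a quarter of a read, the
triangle block algorithm is optimal.

We conjecture that the optimal constant is $\min\{2,(2+\omega)/\sqrt2\}$ for
every $\omega\ge0$. By taking convex combinations with the read bound, it
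would suffice to prove this at $\omega=2\sqrt2-2$. Our arguments use the
capacity of the fast memory only at segment boundaries, and we expect that
closing the gap will require using it inside the segments as well.

\end{document}
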